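\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Exact Reduction and Sharp Safety Margins for Singularly Perturbed Systems with Incrementally Stable Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) designed on a slow manifold give sufficient conditions for the safety of a singularly perturbed system. This paper determines how much safety any controller can achieve when both the slow and the fast states are constrained. We consider Lipschitz control-affine systems with an incrementally exponentially stable fast subsystem of dimension $d$. Inputs take values in a compact convex set and have no rate limit. The constraint is an arbitrary Lipschitz function of the full state, and no controllability is assumed. We first construct a hybrid reduced model that does not involve the small parameter $\eps$. We then prove that the optimal finite-horizon safety margin and a robust infinite-horizon margin converge uniformly to those of this model, with error $O\big((\eps\log(1/\eps))^{1/(d+1)}\big)$. For every $d\ge2$ this order, including the logarithm, is attained with $d$ decoupled first-order actuators. For $d=1$ the exponent is optimal. The limiting robust margin is a Lipschitz sampled-data barrier function. Given $\eps$ and a parameter estimate with a known error bound, it yields a controller that keeps the true plant safe for all time and is nonconservative up to the above order and the estimation error. Finally, we show that the limit may not exist if the fast subsystem is exponentially stable only under constant inputs.
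\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{BFs} certify a state constraint by exhibiting a subset of the safe set that the controller can keep invariant~\cite{prajna,wieland,ames}. The largest such subset is the viability kernel~\cite{aubin}, which can be described by the value function of an optimal safety problem~\cite{lygeros,choi}. This value function is the benchmark for every barrier design, since it shows whether a state that the design rejects could have been saved by another controller.

Many plants contain actuators or inner loops that are faster than the remaining dynamics by a factor $1/\eps$. The classical treatment replaces the fast state by its equilibrium, the slow manifold~\cite{kokotovic}, and this idea has recently been brought to CBFs. Di~Gregorio, Carnevale, and Notarstefano~\cite{digregorio} lift a reduced-order barrier for a constraint on the slow state to a composite barrier for the full system. Krishnamurthy and Khorrami~\cite{kk} also allow uncertain parameters and constraints on the fast state, including nonconvex keep-out regions. They obtain joint safety up to $O(\eps)$, provided that a rate-limited input satisfies a slow CBF inequality, a fast CBF inequality, and a compatibility condition. These are sufficient conditions. They leave open which states can be kept safe at all for small $\eps$, whether some model without $\eps$ decides this, and how small $\eps$ must be for such a model to be trusted.

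Averaging theory addresses related questions. Fast oscillations can achieve more than the slow manifold predicts~\cite{dontchev}, and under stability or controllability hypotheses the slow motions converge to those of an averaged differential inclusion~\cite{gaitsgory92,grammel,artstein}. Gaitsgory~\cite{gaitsgory06} relates near viability to the viability of an averaged inclusion, and Bagagiolo and Bardi~\cite{bagagiolo} treat state constraints under controllability conditions. Rates of order $\eps$ or $\sqrt\eps$ are known for coercive Hamilton--Jacobi equations~\cite{tranyu,hanjang,cannarsa}, including obstacle problems~\cite{satoye}. Keep-out regions for the fast state create a different difficulty. They can split the admissible fast states into arbitrarily many pieces, joined by long or one-way passages that open and close as the slow state moves. The fast state is then not forgotten in the limit, and no model in the slow state alone is exact (Remark~\ref{rem:memory}).

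We answer the three questions above for Lipschitz control-affine systems with an incrementally exponentially stable fast subsystem and inputs without a rate limit. Let $d$ be the dimension of the fast state, and put
\begin{equation}
\omega(\eps)=\big(\eps\log(1/\eps)\big)^{1/(d+1)}.
\label{eq:omega}
\end{equation}
We introduce a reduced model that alternates instantaneous boundary-layer transfers with periodic fast regimes. Theorem~\ref{thm:transfer} shows that every motion of the plant can be imitated by this model, and conversely, without leaving an $O(\omega(\eps))$-neighborhood of the original motion. Hence, for \emph{every} Lipschitz constraint, the optimal safety margins converge to those of the reduced model at rate $\omega(\eps)$ (Theorem~\ref{thm:limit}). No feasibility, compatibility, or controllability condition is needed. The limit provides a nearly maximal sampled-data barrier function that can be used with an online parameter estimate (Theorem~\ref{thm:adaptive}). The order $\omega(\eps)$ is exact for $d\ge2$, and exact up to the logarithm for $d=1$ (Theorem~\ref{thm:sharp}). Thus, for $d\ge2$, a safety margin $\eta$ requires in the worst case that $\eps$ be of order $\eta^{d+1}/\log(1/\eta)$. The necessary time-scale separation grows exponentially with the number of fast states.

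The proof draws on three existing ideas: gridding an incrementally stable system, as in symbolic control~\cite{pola}; splitting a walk into a simple path and cycles; and shortening a curve by a topological cutting lemma, as Tran and Yu~\cite{tranyu} do following Burago~\cite{burago}. In~\cite{tranyu}, coercivity allows the pieces to be reconnected in bounded time. The main new ingredient here is a substitute for this property (Lemmas~\ref{lem:volume} and~\ref{lem:spine}): up to a defect $O(\delta)$, every bounded fast trajectory has a shortcut in its own $O(\delta)$-neighborhood of duration $O(\delta^{1-d}\log(1/\delta))$.

\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} introduces the system, the reduced model, and the safety margins. Section~\ref{sec:transfer} proves the transfer of motions between time scales, and Section~\ref{sec:safety} applies it to joint slow-fast safety. Section~\ref{sec:examples} shows that the rate is optimal and that stability under constant inputs is not enough. Section~\ref{sec:conclusion} concludes.

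\section{System Structure and Preliminaries}
\label{sec:prelim}

\noindent{\bf System model:} Consider
\begin{equation}
\dot x=F(x,z,u,\theta),\qquad \eps\dot z=G(x,z,u,\theta),
\label{eq:plant}
\end{equation}
where $x\in\R^n$ is slow, $z\in\R^d$ is fast, and $F$ and $G$ are affine in $u$. Inputs are measurable functions with values in a compact convex set $\mathcal U$. The constant parameter $\theta$ lies in a compact set $\Theta$. We write $y=(x,z)$ and take initial states in $\mathcal Y=\R^n\times\mathcal Z$, with $\mathcal Z\subset\R^d$ compact. With $x$ frozen and $\tau=t/\eps$, the boundary-layer system is
\begin{equation}
d\zeta/d\tau=G(x,\zeta,u,\theta).
\label{eq:bl}
\end{equation}

\begin{assumption}[Regularity]\label{asm:reg}
$F$ and $G(x,0,u,\theta)$ are bounded. $F$ and $G$ are $L$-Lipschitz in $(x,z,\theta)$ for all $u\in\mathcal U$. The Jacobian $\partial G/\partial z$ exists and is uniformly continuous in $z$, uniformly in $(x,u,\theta)$.
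\end{assumption}

\begin{assumption}[Incremental boundary-layer stability]\label{asm:stab}
There are $c,\lambda>0$ such that any two solutions of~\eqref{eq:bl} with the same $x$, $\theta$, and input $u(\cdot)$ satisfy
$\|\zeta_1(\tau)-\zeta_2(\tau)\|\le ce^{-\lambda\tau}\|\zeta_1(0)-\zeta_2(0)\|$ for all $\tau\ge0$.
\end{assumption}

Both examples of~\cite{kk} satisfy these assumptions after a cutoff outside a compact operating region. The assumptions are in force in Sections~\ref{sec:prelim}--\ref{sec:safety}. We fix a horizon $T>0$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the system data, on $\mathcal Z$ and $T$, and on quantities declared fixed.

\noindent{\bf Approximate fast trajectories:} An \emph{$\eta$-arc at $(x,\theta)$} is a pair $\gamma=(\zeta,u)$ on an interval $[0,\Lambda]$, with $u$ an input and $\zeta$ Lipschitz, such that $\|d\zeta/d\tau-G(x,\zeta,u,\theta)\|\le\eta$ almost everywhere. We call $\Lambda$ its duration, and define its integral and its mean slow velocity by
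\[
I(\gamma)=\int_0^\Lambda\big(1,F(x,\zeta,u,\theta)\big)\,d\tau\in\R^{1+n},\qquad
\langle\gamma\rangle=\frac1\Lambda\int_0^\Lambda F(x,\zeta,u,\theta)\,d\tau .
\]
Fix $\ell>0$ with $ce^{-\lambda\ell}\le1/2$.

\begin{lemma}[Boundary-layer tracking]\label{lem:track}
Suppose that on each subinterval of $[0,\Lambda]$ of length at most $\ell$, both $(\zeta_1,u)$ and $(\zeta_2,u)$ are $\eta$-arcs at a common $(x,\theta)$, which may depend on the subinterval. Then
\[
\|\zeta_1(\tau)-\zeta_2(\tau)\|\le C\big(2^{-\tau/\ell}\|\zeta_1(0)-\zeta_2(0)\|+\eta\big).
\]
\end{lemma}
\begin{proof}
By Gronwall's inequality, on $[k\ell,(k+1)\ell]$ each $\zeta_i$ is within $C\eta$ of the exact solution of~\eqref{eq:bl} with the same value at $k\ell$. The distances $e_k=\|\zeta_1(k\ell)-\zeta_2(k\ell)\|$ therefore satisfy $e_{k+1}\le e_k/2+C\eta$, and the distance on this interval is at most $ce_k+C\eta$.
\end{proof}

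Taking $\zeta_2\equiv0$ shows that, for $\eps\le1$, the fast state of every solution starting in $\mathcal Y$ stays in a fixed ball.

\noindent{\bf Reduced model:} Let $w$ be an input with period $P>0$. An iterate of the period map of~\eqref{eq:bl} is a contraction, so~\eqref{eq:bl} has a unique $P$-periodic solution $\phi_w(x,\tau,\theta)$, and it attracts all other solutions. By Lemma~\ref{lem:track}, it is bounded and Lipschitz in $x$. For constant $w$ it is the usual slow manifold. A \emph{program} is a finite list of stages of the following two kinds, executed in order. Suppose that a stage is entered at time $t_0$ in the state $(x_0,z_0)$.
\begin{itemize}
\item A \emph{transfer} is an input on a bounded interval of fast time. The fast state follows~\eqref{eq:bl} from $z_0$ under this input, while $t=t_0$ and $x=x_0$ stay fixed.
\item A \emph{hold} is a $P$-periodic input $w$ together with a hold time $T_w>0$. First, with $t=t_0$ and $x=x_0$ fixed, the fast state runs through the whole forward solution of~\eqref{eq:bl} from $z_0$ under $w$. Then, for $t\in[t_0,t_0+T_w]$, the slow state obeys
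\begin{equation}
\dot x=\frac1P\int_0^PF\big(x,\phi_w(x,\tau,\theta),w(\tau),\theta\big)\,d\tau,
\label{eq:avg}
\end{equation}
and at each such $t$ the fast state visits the whole orbit $\phi_w(x(t),\cdot,\theta)$. The stage ends with $z=\phi_w(x(t_0+T_w),0,\theta)$.
\end{itemize}
The hold times are required to add up to $T$. We regard this model as the case $\eps=0$ of~\eqref{eq:plant}. A \emph{command} is an input on $[0,T]$ if $\eps>0$, and a program if $\eps=0$. In both cases it produces a \emph{motion} $(\Gamma,y_+)$, where the \emph{trace} $\Gamma$ is the compact set of all visited points $(t,x,z)$ and $y_+$ is the terminal state.

The \emph{$\eps$-realization} of a program is the input for~\eqref{eq:plant} that plays, in fast time, each transfer once and each hold for $\lceil T_w/(\eps P)\rceil$ periods. It does not depend on $\theta$ or on the initial state.

\begin{lemma}[Realization of a fixed program]\label{lem:real}
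Fix a program, $\theta$, and an initial state. As $\eps\to0$, the duration of the $\eps$-realization tends to $T$, the graph of the resulting solution tends to $\Gamma$ in the Hausdorff distance, and its final state tends to $y_+$.
\end{lemma}
\begin{proof}
By induction, assume that the time and state at the start of a stage converge. On bounded intervals of fast time, the solution converges to that of~\eqref{eq:bl} by continuous dependence. This settles a transfer, and also the part $\tau\le S$ of a hold for any fixed $S$, where $\tau$ is measured from the start of the stage. For $\tau\ge S$, the slow state varies by $O(\eps S)$ on $[\tau-S,\tau]$, so Lemma~\ref{lem:track} gives
\[
\|z-\phi_w(x,\tau,\theta)\|\le C(2^{-S/\ell}+\eps S).
\]
Let $\eps\to0$ and then $S\to\infty$. It follows that $\dot x=F(x,\phi_w(x,\tau,\theta),w(\tau),\theta)$ up to an error that tends to zero in $L^1(dt)$. This right-hand side is bounded, Lipschitz in $x$, and periodic in $\tau$. Summing over periods and using Gronwall's inequality, $x$ converges uniformly to the solution of~\eqref{eq:avg}. Each period takes slow time $\eps P$, and the stage ends after a whole number of periods, which gives the remaining claims.
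\end{proof}

\noindent{\bf Safety constraint and safety margins:} The constraint is $h(x,z)\ge0$, where $h$ is Lipschitz and is scaled to have Lipschitz constant at most $1$. Separate slow and fast constraints correspond to $h=\min\{h_x,h_z\}$. For $\eps\ge0$, the \emph{finite-horizon margin} is
\[
V_\eps(y,\theta)=\sup\ \min_{(t,x,z)\in\Gamma}h(x,z),
\]
where the supremum is over all motions for $(\eps,\theta)$ that start at $y$.

For the infinite horizon, call $\mathcal S\subset\mathcal Y$ \emph{$\eta$-safe for $(\eps,\theta)$} if from each of its points there is a motion such that $h\ge\eta$ on $\Gamma$ and the closed ball of radius $\eta$ about $y_+$ lies in $\mathcal S$. From such a set, $h\ge\eta$ can be maintained forever, even if the state is displaced by up to $\eta$ at each time $kT$, $k\ge1$. The \emph{robust margin} is
\[
H_\eps(y,\theta)=\sup\{\eta>0:\ y\text{ belongs to a set that is $\eta$-safe for }(\eps,\theta)\},
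\]
with $H_\eps=0$ if there is no such $\eta$. It is bounded because $\mathcal Z$ is bounded.

\begin{remark}\label{rem:memory}
The fast state cannot be eliminated from the reduced model. Let $\dot x=z$ (saturated outside $[-1,1]$), $\eps\dot z=-z+u$, $|u|\le1$, $T=4$, and $h=\min\{|z|-\frac12,1-x\}$. The states $(0,-1)$ and $(0,1)$ lie on the slow manifold and have the same $x$ and the same $h$. From the first, $u=-1$ keeps $h=\frac12$. From the second, $h\ge-0.1$ would force $z\ge0.4$ throughout and hence $x(4)\ge1.6$, a contradiction. The two margins thus have opposite signs for every $\eps\ge0$.
\end{remark}

\section{Transfer of Motions Between Time Scales}
\label{sec:transfer}

A window of slow length $\delta$ lasts $\delta/\eps$ in fast time. To change $\eps$, we must therefore change the duration of a fast trajectory while keeping its endpoints, nearly keeping its mean slow velocity, and staying close to the states it visited. The next three lemmas accomplish this. In them, $(x,\theta)$ is frozen and omitted from the notation, and all constants are independent of it. For small $\delta>0$, put
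\[
N=\delta^{1-d}\log(1/\delta).
\]

Define the $L$-Lipschitz function
\[
\rho(z)=\min_{\|p\|=1}\ \max_{u\in\mathcal U}\ p^\top G(z,u).
\]
The set $G(z,\mathcal U)$ is compact and convex. If $\rho(z)\ge0$, it contains the ball of radius $\rho(z)$ about the origin. If $\rho(z)<0$, its distance from the origin is $-\rho(z)$. So the fast state either can move in every direction, or must move, at speed $|\rho|$. We first show that this speed is rarely small. A \emph{cell} is a closed cube of the grid $\delta\mathbb Z^d$. For a cell $Q$, put $\rho_Q=\min_Q|\rho|$ and define its \emph{weight} as $\sigma(Q)=\delta/(\delta+\rho_Q)$.

\begin{lemma}[Total weight of the cells]\label{lem:volume}
Fix a closed ball $\mathcal B\subset\R^d$. For all $v>0$, the set $\{z\in\mathcal B:|\rho(z)|\le v\}$ has volume at most $Cv$. For small $\delta$, the cells that meet $\mathcal B$ have total weight at most $CN$.
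\end{lemma}
\begin{proof}
Write $A=\partial G/\partial z$. Let $\phi_u$ be the equilibrium for a constant input $u$. Linearizing Assumption~\ref{asm:stab} gives $\|e^{A(\phi_u,u)\tau}\|\le ce^{-\lambda\tau}$, hence $\|A(\phi_u,u)^{-1}\|\le c/\lambda$. Lemma~\ref{lem:track}, applied to the constant functions $z$ and $\phi_u$ with $\tau\to\infty$, gives $\|z-\phi_u\|\le C\|G(z,u)\|$. By uniform continuity of $A$, there are $v_0,\kappa>0$ such that
\begin{equation}
\|G(z,u)\|\le v_0,\quad\|p\|=1\quad\Longrightarrow\quad\|A(z,u)^\top p\|\ge2\kappa.
\label{eq:inv}
\end{equation}
It suffices to treat $v\le v_0$. If $|\rho(z)|\le v$, there are $u\in\mathcal U$ and a unit vector $p$ with
\begin{equation}
\|G(z,u)\|\le v,\qquad \max_{\tilde u\in\mathcal U}p^\top G(z,\tilde u)\le v.
\label{eq:witness}
\end{equation}
Cover $\mathcal B$, the matrices of norm at most $L$, and the unit sphere by finitely many closed balls of a small fixed radius. Sort the triples $(z,u,p)$ satisfying~\eqref{eq:witness} into compact classes according to the balls that contain $z$, $A(z,u)$, and $p$. The number of classes is bounded.

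In a nonempty class, choose $(z_0,u_0,p_0)$, and let $e$ be the unit vector along $A(z_0,u_0)^\top p_0$. If the radius is small enough, then~\eqref{eq:inv} and uniform continuity give $p'^\top A(\xi,u)e\ge\kappa$ for any two members $(z,u,p)$ and $(z',u',p')$ and any $\xi$ on the segment $[z,z']$. If $z'=z+se$ with $s>0$, then
\[
v\ge p'^\top G(z',u)\ge p'^\top G(z,u)+\kappa s\ge-v+\kappa s .
\]
So the points $z$ of one class meet each line parallel to $e$ in a set of diameter at most $2v/\kappa$. Fubini's theorem proves the volume bound.

On a cell with $\rho_Q\le2^k\delta$, $k\ge0$, we have $|\rho|\le(2^k+L\sqrt d)\delta$. By the volume bound for a larger ball, at most $C2^k\delta^{1-d}$ such cells meet $\mathcal B$. Hence the cells with $\rho_Q\le\delta$ have total weight $O(\delta^{1-d})$, and so do the cells with $2^{k-1}\delta<\rho_Q\le2^k\delta$ for each $k\ge1$. Since $\rho$ is bounded on $\mathcal B$, only $O(\log(1/\delta))$ values of $k$ occur.
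\end{proof}

\begin{lemma}[Spine and loops]\label{lem:spine}
Fix $K\ge1$ and a closed ball $\mathcal B$, and let $\delta$ be small. Let $\gamma=(\zeta,u)$ be a $K\delta$-arc in $\mathcal B$ of duration $\Lambda$. Then there are
\begin{itemize}
\item a $C\delta$-arc with the same endpoints as $\gamma$ and duration at most $CN$, called the spine, and
\item finitely many closed $C\delta$-arcs $\alpha_i$ based at points of the spine, called the loops,
\end{itemize}
all lying within $C\delta$ of the range of $\zeta$, such that
\begin{equation}
\Big\|\sum_iI(\alpha_i)-I(\gamma)\Big\|\le C(N+\delta\Lambda).
\label{eq:loops}
\end{equation}
\end{lemma}
\begin{proof}
Call a cell \emph{free} if it contains a point where $\rho\ge0$. A free cell $Q$ contains a point $z_*$ with $\rho(z_*)\ge\rho_Q$. For each unit vector $e$ there is then a constant input $u_e$ with $G(z_*,u_e)=\rho_Qe$. Motion in $Q$ with velocity $(\rho_Q+\delta)e$ and input $u_e$ is a $C\delta$-arc. Thus any point of $Q$ can be joined to any other by a \emph{straight arc} of duration at most $\sqrt d\,\sigma(Q)$.

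We scan $\gamma$ with a current time $a$, initially $0$, and stop when $a=\Lambda$. Cells are marked along the way. We maintain two properties: the spine built so far ends at $\zeta(a)$, and $\zeta$ visits no marked cell at times greater than $a$.

\emph{Case 1: $\zeta(a)$ lies in an unmarked free cell $Q$.} Let $a'$ be the last time at which $\zeta\in Q$. Extend the spine by the straight arc from $\zeta(a)$ to $\zeta(a')$. If $a'>a$, add the loop at $\zeta(a')$ formed by the straight arc back to $\zeta(a)$ followed by $\gamma|_{[a,a']}$. Mark $Q$.

If Case 1 does not apply, then $\zeta$ avoids all free cells for some time after $a$, because only finitely many closed cells meet $\mathcal B$. Let $b>a$ be the first later time at which $\zeta$ lies in a free cell, with $b=\Lambda$ if there is none. Note that $\rho(\zeta)<0$ on $(a,b)$.

\emph{Case 2: $b\le a+2$.} Put $a'=b$ and extend the spine by $\gamma|_{[a,b]}$. If $b<\Lambda$, the next step is Case 1. The cell marked in that step is free and contains $\zeta(b)$, where $\rho\le0$. It therefore contains a zero of $\rho$ and has weight $1$.

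\emph{Case 3: $b>a+2$.} Let $\mathcal Q$ be the family of cells that meet $\zeta([a+1,a+2])$. They are all unmarked. Let $a'\ge a+2$ be the last time at which $\zeta$ lies in one of them. Choose $s\in[a+1,a+2]$ such that $\zeta(s)$ and $\zeta(a')$ share a cell, and put $\xi=\zeta(a')-\zeta(s)$, so that $\|\xi\|\le\sqrt d\,\delta$. Extend the spine by
\[
\zeta(\tau)+\frac{\tau-a}{s-a}\,\xi,\qquad \tau\in[a,s].
\]
If $a'-s\ge1$, add the loop at $\zeta(a')$ given by
\[
\zeta(\tau)+\frac{a'-\tau}{a'-s}\,\xi,\qquad \tau\in[s,a'].
\]
With the original input, both are $C\delta$-arcs, since the denominators are at least $1$. Mark all cells of $\mathcal Q$.

We claim that $\mathcal Q$ has total weight at least $1/C$. Put $z_*=\zeta(a+1)$, $v=-\rho(z_*)>0$, and $D=\max_{[a+1,a+2]}\|\zeta-z_*\|$. Some unit vector $p$ satisfies $p^\top G(z_*,\tilde u)\le-v$ for all $\tilde u\in\mathcal U$. Integration gives
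\[
-D\le p^\top(\zeta(a+2)-z_*)\le-v+LD+K\delta .
\]
Hence $\rho_Q\le v+LD\le C(D+\delta)$ for every $Q\in\mathcal Q$, and $\sigma(Q)\ge\delta/(C(D+\delta))$. Some coordinate of $\zeta$ sweeps an interval of length at least $D/\sqrt d$ during $[a+1,a+2]$, so $\mathcal Q$ has at least $\max\{1,D/(\sqrt d\,\delta)\}$ members. The claim follows.

After each step, replace $a$ by $a'$. The two properties are preserved. The scan terminates, since Cases 1 and 3 mark new cells and Case 2 is either last or followed by Case 1.

Assign the cost $\sigma(Q)$ to a step in Case 1, and the cost $1$ to a step in Case 2 or 3. Each cell is marked at most once. By the weight bounds in Cases 2 and 3 and by Lemma~\ref{lem:volume}, the total cost is at most $CN$. Each step lengthens the spine by at most $C$ times its cost. Also, the integral of its loop (zero if there is none) differs from $I(\gamma|_{[a,a']})$ by at most $C$ times its cost plus $C\delta(a'-a)$. Summing over the steps completes the proof.
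\end{proof}

Call an arc a \emph{copy} of $\gamma$ if it is a $C\delta$-arc with the same endpoints, it lies within $C\delta$ of the range of $\gamma$, and its mean slow velocity is $\langle\gamma\rangle+O(\delta)$. For an integer $k\ge1$, let $\gamma^{[k]}$ be the arc that follows the spine and runs $k$ times around each loop.

\begin{lemma}[Change of duration]\label{lem:copy}
In the setting of Lemma~\ref{lem:spine}, suppose that $N\le K\delta\Lambda$. Then the loops have total duration at least $\Lambda/2$, and every $\gamma^{[k]}$ is a copy of $\gamma$. Moreover, $\gamma$ has a copy of any prescribed duration $\Lambda'$ with $N\le K\delta\Lambda'$. The constants do not depend on $k$, $\Lambda$, or $\Lambda'$.
\end{lemma}
\begin{proof}
By~\eqref{eq:loops}, $\sum_iI(\alpha_i)=I(\gamma)+O(\delta\Lambda)$. The spine has integral $O(N)=O(\delta\Lambda)$. So $I(\gamma^{[k]})=k\big(I(\gamma)+O(\delta\Lambda)\big)$, and the first two assertions follow for small $\delta$.

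For the last one, we use the theorem of Stromquist and Woodall~\cite{sw}: given $j$ nonatomic Borel probability measures on a compact interval and $r\in[0,1]$, some union of at most $j$ subintervals has measure $r$ for each of them. Choose $k$ such that the duration $\Lambda_k$ of $\gamma^{[k]}$ is at least $\Lambda'$, and put $r=\Lambda'/\Lambda_k$. Take $M>\sup\|F\|$, and apply the theorem to the $n+1$ probability measures on $[0,\Lambda_k]$ with densities proportional to $1$ and to $M+F_i$ along $\gamma^{[k]}$, $i=1,\dots,n$. We obtain at most $n+1$ subarcs whose integrals add up to $rI(\gamma^{[k]})$.

Keep these subarcs, and replace each of the at most $n+2$ complementary subarcs by its own spine, using Lemma~\ref{lem:spine} with a larger $K$ and $\mathcal B$. The result is a $C\delta$-arc with the same endpoints as $\gamma$, within $C\delta$ of its range. Its integral is
\[
rI(\gamma^{[k]})+O(N)=\Lambda'\big((1,\langle\gamma\rangle)+O(\delta)\big).
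\]
Finally, rescale time by a factor $1+O(\delta)$ to make the duration exactly $\Lambda'$. This leaves the mean slow velocity unchanged. It adds $O(\delta)$ to the defect, because $G$ is bounded for bounded $z$.
\end{proof}

We can now state the main result. Either of the two time-scale parameters in it may be zero.

\begin{theorem}[Transfer of motions]\label{thm:transfer}
Under Assumptions~\ref{asm:reg} and~\ref{asm:stab}, there are $C_*,\eps_*>0$ with the following property. Let $0<\bar\eps\le\eps_*$ and $\eps,\eps'\in[0,\bar\eps]$, and let $(\Gamma,y_+)$ be a motion for $(\eps,\theta)$ from $y\in\mathcal Y$. Then there is a single command for $\eps'$ such that, for all $\theta'\in\Theta$ and $y'\in\mathcal Y$, its motion $(\Gamma',y'_+)$ for $(\eps',\theta')$ from $y'$ satisfies
\begin{equation}
\max_{q\in\Gamma'}\operatorname{dist}(q,\Gamma)\le\Delta,\qquad\|y'_+-y_+\|\le\Delta,
\label{eq:transfer}
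\end{equation}
where
\begin{equation}
\Delta=C_*\big(\omega(\bar\eps)+\|\theta-\theta'\|+\|y-y'\|\big).
\label{eq:Delta}
\end{equation}
\end{theorem}
\begin{proof}
Put $J=\lceil T/\omega(\bar\eps)\rceil$ and $\delta=T/J$. For small $\eps_*$, we have $\omega(\bar\eps)/2\le\delta\le\omega(\bar\eps)$, and~\eqref{eq:omega} gives
\begin{equation}
\bar\eps N\le C\delta^2 .
\label{eq:balance}
\end{equation}

\emph{Step 1: Windows.} If $\eps=0$, use Lemma~\ref{lem:real} to replace the motion by a realization, with parameter in $(0,\bar\eps]$, whose graph, final state, and duration are within $\delta$ of $\Gamma$, $y_+$, and $T$. We may thus assume that $\eps>0$ and that the given solution has duration within $\delta$ of $T$. Split it into $J$ equal windows, each of length $\delta+O(\delta^2)$. Let $x_0,\dots,x_J$ be the slow states at the nodes. In fast time, window $j$ is a $C\delta$-arc $\gamma_j$ at $(x_j,\theta)$ in a fixed ball, and
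\begin{equation}
x_{j+1}-x_j=\delta\langle\gamma_j\rangle+O(\delta^2).
\label{eq:increment}
\end{equation}
Its duration satisfies $\Lambda_j\ge\delta/(2\bar\eps)$. By~\eqref{eq:balance}, $N\le C\delta\Lambda_j$, so Lemma~\ref{lem:copy} applies to $\gamma_j$.

\emph{Step 2: Tracking a sequence of copies.} Let $\mu\in(0,\bar\eps]$, and suppose that each $\gamma_j$ has a copy of duration $\Lambda'_j$ with $|\mu\Lambda'_j-\delta|\le\delta^2$. Concatenate these copies and read them in the slow time $t=\mu\tau$. This gives an input $u'$ and a continuous function $\hat z$. Put $\hat x=x_j$ during the $j$th copy. Summing~\eqref{eq:increment} over at most $T/\delta$ windows yields
\begin{equation}
\hat x(t)=x_0+\int_0^tF(\hat x,\hat z,u',\theta)\,ds+O(\delta).
\label{eq:xhat}
\end{equation}
Let $(x',z')$ solve~\eqref{eq:plant} with parameters $(\mu,\theta')$, input $u'$, and initial state $y'$. Put $b=\delta+\|\theta-\theta'\|+\|y-y'\|$ and $E(t)=\sup_{s\le t}\|x'(s)-\hat x(s)\|$.

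For small $\eps_*$ we have $\Lambda'_j>\ell$, so an interval of fast length at most $\ell$ meets at most two copies, and $\hat x$ varies by $O(\delta)$ on it. On each such interval before time $t$, both $(z',u')$ and $(\hat z,u')$ are therefore $C(E(t)+b)$-arcs at a common $(x_j,\theta)$. Lemma~\ref{lem:track} gives
\[
\|z'(t)-\hat z(t)\|\le C(E(t)+b).
\]
Together with~\eqref{eq:xhat}, this gives $E(t)\le Cb+C\int_0^tE(s)\,ds$. By Gronwall's inequality, $\|x'-\hat x\|+\|z'-\hat z\|\le Cb$ throughout. The $j$th copy is played at times within $O(\delta)$ of window $j$, stays within $O(\delta)$ of the range of $\gamma_j$, and has the same endpoints. Hence the graph and the final state of $(x',z')$ satisfy~\eqref{eq:transfer}.

\emph{Step 3: The case $\eps'>0$.} By~\eqref{eq:balance} and Lemma~\ref{lem:copy}, each $\gamma_j$ has a copy of duration exactly $\delta/\eps'$. Step 2 with $\mu=\eps'$ gives the required input on $[0,T]$.

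\emph{Step 4: The case $\eps'=0$.} Build a program by going along the spines of $\gamma_0,\dots,\gamma_{J-1}$ in order. The input of each piece of a spine is a transfer. The input of a loop of $\gamma_j$ with duration $P$, extended periodically, is a hold with hold time $\delta P/P_j$, where $P_j>0$ is the total duration of the loops of $\gamma_j$. The hold times add up to $J\delta=T$.

The $\mu$-realization of this program runs $k_j=\lceil\delta/(\mu P_j)\rceil$ times through every loop of $\gamma_j$. It is therefore the concatenation of the inputs of the copies $\gamma_j^{[k_j]}$, whose slow durations tend to $\delta$ as $\mu\to0$. Step 2 applies for all small $\mu$, with constants independent of $\mu$. Lemma~\ref{lem:real} gives~\eqref{eq:transfer} in the limit.

In Steps 3 and 4, the command was constructed without reference to $\theta'$ or $y'$.
\end{proof}

\section{Joint Slow-Fast Safety}
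\label{sec:safety}

Theorem~\ref{thm:transfer} does not involve the constraint. It therefore applies to all safe sets at once, whatever their shape.

\begin{theorem}[Exactness of the reduced model]\label{thm:limit}
Let Assumptions~\ref{asm:reg} and~\ref{asm:stab} hold, let $h$ be $1$-Lipschitz, and let $W$ stand for $V$ or $H$. For $0<\bar\eps\le\eps_*$, $\eps,\eps'\in[0,\bar\eps]$, $y,y'\in\mathcal Y$, and $\theta,\theta'\in\Theta$,
\begin{equation}
|W_\eps(y,\theta)-W_{\eps'}(y',\theta')|\le\Delta,
\label{eq:compare}
\end{equation}
with $\Delta$ as in~\eqref{eq:Delta}. In particular, $V_0$ and $H_0$ are Lipschitz on $\mathcal Y\times\Theta$, and for $0<\eps\le\eps_*$,
\begin{equation}
\sup_{\mathcal Y\times\Theta}|W_\eps-W_0|\le C_*\big(\eps\log(1/\eps)\big)^{1/(d+1)}.
\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:transfer}, $\min_{\Gamma'}h\ge\min_\Gamma h-\Delta$. Taking suprema gives $V_{\eps'}(y',\theta')\ge V_\eps(y,\theta)-\Delta$.

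Next, let $\mathcal S\ni y$ be $\eta$-safe for $(\eps,\theta)$, with $\eta>\Delta$. At each point of $\mathcal S$, apply Theorem~\ref{thm:transfer} to the motion in the definition of $\eta$-safety, keeping the same initial state. For the initial state $y'$, apply it to the motion from $y$. Each new motion has $h\ge\eta-\Delta$ on its trace. The ball of radius $\eta-\Delta$ about its terminal state lies in the ball of radius $\eta$ about the old terminal state, and hence in $\mathcal S$. So $\mathcal S\cup\{y'\}$ is $(\eta-\Delta)$-safe for $(\eps',\theta')$. Since $H\ge0$, it follows that $H_{\eps'}(y',\theta')\ge H_\eps(y,\theta)-\Delta$.

Symmetry gives~\eqref{eq:compare}. Taking $\eps=\eps'=0$ and $\bar\eps\to0$ gives the Lipschitz property. Taking $\eps'=0$ and $\bar\eps=\eps$ gives~\eqref{eq:rate}.
\end{proof}

\begin{remark}
By~\eqref{eq:rate}, the condition $H_0(y,\theta)>0$ is necessary and sufficient for $y$ to have a robust margin bounded away from zero for all small $\eps$. It is also equivalent to having such a margin along just one sequence $\eps_k\to0$. In this sense, joint safety always separates into slow and fast problems: in a program, the fast state is examined only with $x$ frozen, and $x$ obeys the $n$-dimensional equation~\eqref{eq:avg}. To make a slow-manifold design complete, it suffices to add periodic regimes and safe transfers between regimes.
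\end{remark}

We next show that $H_0$ is a sampled-data barrier function for the uncertain plant. As in~\cite{kk}, we assume that an estimate $\hat\theta\in\Theta$ with a known error bound is available.

\begin{theorem}[A nearly maximal adaptive barrier]\label{thm:adaptive}
Under the hypotheses of Theorem~\ref{thm:limit}, let $0<\eps\le\eps_*$ and $\|\theta-\hat\theta\|\le\beta$. Put
\[
\eta=C_*(\omega(\eps)+\beta),\qquad \mathcal C=\{y\in\mathcal Y:H_0(y,\hat\theta)>\eta\}.
\]
From each $y\in\mathcal C$, an input on $[0,T]$ that depends only on $(y,\hat\theta,\beta,\eps)$ keeps $h>0$ along the true plant~\eqref{eq:plant} and returns the state to $\mathcal C$ at time $T$. Repeating this choice gives $h>0$ for all $t\ge0$. Moreover, $\mathcal C$ contains every $y$ with $H_\eps(y,\theta)>2\eta$.
\end{theorem}
\begin{proof}
A point $y\in\mathcal C$ lies in a set $\mathcal S$ that is $\eta'$-safe for $(0,\hat\theta)$, for some $\eta'>\eta$. By the definition of $H_0$, $\mathcal S\subset\mathcal C$. Use Theorem~\ref{thm:transfer} to transfer the corresponding motion from $(0,\hat\theta)$ to $(\eps,\theta)$. The input does not depend on $\theta$, and $\Delta\le\eta$. Thus $h\ge\eta'-\eta>0$ on $[0,T]$, and the terminal state lies in $\mathcal S$. The last assertion follows from $H_0(y,\hat\theta)\ge H_\eps(y,\theta)-\eta$.
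\end{proof}

\begin{remark}
An online estimator supplies a new pair $(\hat\theta,\beta)$, and hence a new set $\mathcal C$, at each time $kT$. The controller may adopt the new set whenever it contains the current state, and otherwise keep the old one. Theorem~\ref{thm:adaptive} holds for each of these sets, so switching causes no accumulation of errors. Uncertainty in $\eps$ can be included as well: replacing $G$ by $\theta_0G$, with an extra parameter $\theta_0\in[\frac12,2]$, preserves both assumptions.
\end{remark}

\section{Examples}
\label{sec:examples}

Example~1 shows that the order in~\eqref{eq:rate} is optimal for $d\ge2$, and that its exponent is optimal for $d=1$. Example~2 shows that Assumption~\ref{asm:stab} cannot be replaced by exponential stability under each constant input.

\subsection{Example 1: First-order actuators in a winding corridor}

Let $T=1$, $\mathcal U=[0,1]^d$, and $\mathcal Z=[-1,2]^d$. Consider the parameter-free system
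\begin{equation}
\dot x_1=1,\qquad\dot x_2=\psi(z_1),\qquad\dot x_3=0,\qquad\eps\dot z=-z+u.
\label{eq:ex1}
\end{equation}
On $[0,1]$, let $\psi(s)=s$ if $d\ge2$ and $\psi(s)=s(1-s)$ if $d=1$. Extend $\psi$ continuously by constants. Assumptions~\ref{asm:reg} and~\ref{asm:stab} hold, and the cube $[0,1]^d$ is invariant for $z$. The state $x_1$ is a clock, $x_2$ is a consumed resource, and $x_3$ selects a corridor.

\noindent{\em Safety constraint:} For $m\in\{8,16,32,\dots\}$, define a simple path $\Sigma_m\subset[0,1]^d$ that starts at $0$ and follows edges of the grid $m^{-1}\mathbb Z^d$. If $d=1$, let $\Sigma_m=[0,1]$. If $d\ge2$, list the $m^{d-1}$ points of $\{0,\frac1m,\dots,\frac{m-1}m\}^{d-1}$ in serpentine order $q_1=0,q_2,\dots$, so that consecutive points are grid neighbors. The path $\Sigma_m$ goes up the column $[0,1]\times\{q_1\}$, steps across, goes down the column $[0,1]\times\{q_2\}$, steps across, and so on. The number of columns is even. For every $d$, $\psi(z_1)$ thus vanishes at both ends of $\Sigma_m$.

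Next define a simple path $\Pi_m$ in $(x_1,z)$-space along edges of $m^{-1}\mathbb Z^{1+d}$. Start at the origin and repeat the following $m/2$ times: increase $x_1$ by $1/m$ with $z$ fixed, and then traverse $\Sigma_m$ with $x_1$ fixed, alternately forward and backward. Finally, increase $x_1$ from $\frac12$ to $1$. Put
\begin{align*}
h_m&=\frac1{8m}-\max\Big\{\operatorname{dist}_\infty\big((x_1,z),\Pi_m\big),\ x_2,\ \big|x_3-\tfrac1m\big|\Big\},\\
h&=\max\Big\{x_1-\tfrac34,\ \sup_mh_m\Big\},
\end{align*}
where $\operatorname{dist}_\infty$ is the distance in the maximum norm. The function $h$ is $1$-Lipschitz and does not depend on $\eps$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider~\eqref{eq:ex1} with this $h$, and let $d\ge2$. There is $c_0>0$ such that, for every sufficiently small $\eps>0$, some initial state $y_\eps$ in a fixed compact set satisfies
\[
V_0(y_\eps)\ge c_0\,\omega(\eps),\qquad H_0(y_\eps)\ge c_0\,\omega(\eps),\qquad V_\eps(y_\eps)\le-c_0\,\omega(\eps),\qquad H_\eps(y_\eps)=0 .
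\]
For $d=1$, the same holds with $\sqrt\eps$ in place of $\omega(\eps)$.
\end{theorem}
\begin{proof}
Write $a=1/m$, and let $y$ be the state with $x=(0,0,a)$ and $z=0$. We choose $m$ below.

\emph{Reduced model.} For small $\kappa>0$, the map $z\mapsto(1-2\kappa)z+\kappa(1,\dots,1)$ sends $\Sigma_m$ into $[\kappa,1-\kappa]^d$ and moves each coordinate by at most $\kappa$. The boundary-layer system can traverse the image in either direction at speed $\kappa$, using $u=\zeta+d\zeta/d\tau\in\mathcal U$. Use these traversals as transfers, and use constant holds at the ends of the image to advance $x_1$. This program follows $\Pi_m$ within $\kappa$ in the maximum norm and keeps $x_2\le\kappa$. So $h\ge a/8-\kappa$ on its trace, and it ends with $x_1=1$ and $z\in[0,1]^d$.

From any state with $x_1\ge\frac78$, a constant hold keeps $h\ge\frac18$ and ends with $x_1\ge\frac{15}8$ and $z\in[0,1]^d$. Hence $\{y\}\cup\{(x,z)\in\mathcal Y:x_1\ge\frac78\}$ is $(a/8-\kappa)$-safe for $\eps=0$. Letting $\kappa\to0$, we get $V_0(y)\ge a/8$ and $H_0(y)\ge a/8$.

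\emph{True plant.} Suppose that an input keeps $h>-a/8$ on $[0,1]$. Since $x_3=a$, every $m'\ne m$ satisfies $h_{m'}\le\frac1{8m'}-|a-\frac1{m'}|\le-a/8$. For $t\le\frac58$, also $x_1-\frac34\le-a/8$. Therefore $h_m>-a/8$ on $[0,\frac58]$, and so
\begin{equation}
\operatorname{dist}_\infty\big((t,z(t)),\Pi_m\big)<a/4,\qquad x_2(t)<a/4\qquad(0\le t\le\tfrac58).
\label{eq:tube}
\end{equation}
In the maximum norm, the open $a/4$-neighborhoods of two grid edges of $\Pi_m$ intersect only if the edges are consecutive. Their intersection is then the $a/4$-neighborhood of the common vertex. At $t=\frac58$, the curve $(t,z(t))$ is near the final segment of $\Pi_m$. By continuity, it has come within $a/4$ of every vertex with $x_1\le\frac12$, and the first such visits occur in the order of $\Pi_m$.

Let $d\ge2$. The path $\Pi_m$ climbs $(m/2)(m^{d-1}/2)=m^d/4$ columns. So there are $m^d/4$ disjoint time intervals on which $z_1$ rises from $\frac12$ to $1-a/4$ while staying at least $\frac12$. Since $\eps\dot z_1\le1-z_1$, each has length at least $\eps\log(2m)$. As $x_2$ is nondecreasing,
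\[
x_2(\tfrac58)\ge\tfrac18\,\eps\,m^d\log(2m).
\]
This contradicts~\eqref{eq:tube} if $\eps m^{d+1}\log(2m)\ge2$. Let $m$ be the least power of two with this property; for small $\eps$ it is at least $16$. Then $V_\eps(y)\le-a/8$, and hence $H_\eps(y)=0$. The defining inequality gives $\log m\ge C^{-1}\log(1/\eps)$, and minimality gives $\eps(m/2)^{d+1}\log m<2$. Together they give $a\ge C^{-1}\omega(\eps)$.

If $d=1$, then $z$ crosses $[\frac14,\frac34]$ at least $m/2$ times. Each crossing takes time at least $\eps/2$, during which $\psi\ge\frac3{16}$. So $x_2(\frac58)\ge3\eps m/64$, which contradicts~\eqref{eq:tube} if $\eps m^2\ge16/3$. The least such power of two has $a\ge C^{-1}\sqrt\eps$.
\end{proof}

\begin{remark}
From $y_\eps$, every controller violates the constraint, although the reduced model has a positive margin of order $\omega(\eps)$. For $d\ge2$, the threshold in Theorem~\ref{thm:adaptive} therefore cannot be lowered to $o(\omega(\eps))$, even with known parameters. This does not conflict with the $O(\eps)$ estimate of~\cite{kk}, which presupposes a rate-limited input satisfying the joint CBF conditions.
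\end{remark}

\subsection{Example 2: Stability under constant inputs is not enough}

Let $z_1,z_2,u\in\mathbb C\cong\R^2$ with $|u|\le1$, let $T=1$, and consider
\[
\dot x=1,\qquad\eps\dot z_1=(-1+10i)z_1+u,\qquad\eps\dot z_2=\big(-1+(1+i\nu(x))\chi(z)\big)z_2 .
\]
Here $\nu$ is real, smooth, supported in $[0,\frac12]$, and has integral $1$. The function $\chi$ is smooth with values in $[0,1]$. It equals $1$ on $\{\frac12\le|z_1|\le1,\ |z_2|\le1\}$ and vanishes outside $\{\frac15\le|z_1|\le3,\ |z_2|\le3\}$.

\noindent{\em Verification of assumptions:} Assumption~\ref{asm:reg} holds. For frozen $x$ and a constant input, the distance of $z_1$ from its equilibrium decays exactly as $e^{-\tau}$, and this equilibrium has modulus below $\frac1{10}$. So $\chi\ne0$ for a fast time of at most $\log31$, and $|z_2(\tau)|\le31e^{-\tau}|z_2(0)|$. The boundary-layer equilibrium is thus globally exponentially stable, uniformly in $x$ and $u$.

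\noindent{\em Safety constraint:} Let $h=\frac15\min\{|z_1|-\frac34,\ \operatorname{Re}z_2+4(1-x)\}$, and start from $x=0$, $z_1=z_2=1$. Then $|z_1|\le1$ and $|z_2|\le1$ at all times. Every input that keeps $h>-\frac1{20}$ keeps $\chi=1$, and hence gives $z_2(t)=e^{i/\eps}$ for $t\ge\frac12$. The input $u=e^{10it/\eps}$ keeps $|z_1|=1$ and $\chi=1$. Consequently,
\[
V_\eps=\tfrac1{20}\quad\text{if }1/\eps\in2\pi\mathbb Z,\qquad\qquad V_\eps\le-\tfrac1{20}\quad\text{if }1/\eps\in\pi+2\pi\mathbb Z .
\]
The same initial state is alternately safe and unsafe as $\eps\to0$. No model without $\eps$ can therefore be exact for this system.

\section{Conclusion}
\label{sec:conclusion}

For Lipschitz control-affine systems with incrementally exponentially stable fast dynamics and no input rate limit, a hybrid model of boundary-layer transfers and periodic regimes gives the exact limits of the finite-horizon and robust safety margins under arbitrary Lipschitz slow-fast constraints. For $d\ge2$, its worst-case error has order exactly $(\eps\log(1/\eps))^{1/(d+1)}$. Its robust margin is a nearly maximal sampled-data barrier function that accommodates parameter estimation errors. Several questions are not settled here. For $d=1$, the upper and lower bounds differ by a factor $\sqrt{\log(1/\eps)}$. The lower bound uses a Lipschitz constraint with features at all scales, so smooth or convex constraints may admit faster rates. It would also be useful to compute $H_0$ efficiently and to convert it into a continuous-time safety filter.

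\end{document}
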